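\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,mathtools,amssymb,amsthm,booktabs,microtype}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\feat}{\mathrm{feat}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\bayes}{\mathrm{Bayes}}

\title{The Price of Optimal Normalization:\\
Square-Root and Fourth-Root Laws for One-Pass Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  When features are rare, the risk of stochastic gradient descent depends on
  how they are normalized. We determine the best normalization and its
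  worst-case sample cost relative to the Bayes estimator, for linear regression
  in any dimension with arbitrary prevalences and dependence. One rule, which
  normalizes both features and rows, minimizes the risk of every subgroup at
  once among all linear recurrences. This class contains every predetermined
  choice of preconditioning, schedule, momentum, batching, and averaging. At
  signal-to-noise ratio $\kappa$, the rule matches the Bayes risk in every
  subgroup with $O(\kappa^{1/2})$ times as many observations. It comes within
  any fixed factor greater than one of the aggregate Bayes risk with
  $O(\kappa^{1/4})$ times as many. Both orders are sharp, and a categorical
  variable with many rare levels forces them on every linear recurrence.
  Without row normalization, both prices rise to $\Theta(\kappa)$. For
  independent binary features, an explicit diagonal scaling lowers the price to
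  $\Theta(\log\kappa)$, for aggregate risk and for risk where any given feature
  is present. The results concern fresh observations and population
  preprocessing, with risk averaged over a signal of known second moment.
\end{abstract}

\noindent\textbf{Keywords:} Feature normalization, stochastic gradient descent,
subgroup risk, sample inflation, learning curves

\section{Introduction}

A short training run sees a rare feature only a handful of times, and the scale
of that feature decides how much each occurrence counts.
\citet{larsson2026} shows that tuning the learning rate and stopping time does
not remove this dependence. With two independent binary features,
standardization has the lower rare-subgroup risk for some signals and unscaled
training has the lower risk for others.

That comparison raises two larger questions. Which normalization is best? And
does the best one make gradient training statistically efficient, or does rare
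evidence carry information that no normalization can recover? We answer both
for general feature distributions.

We measure efficiency by sample inflation. The Bayes estimator receives $n$
observations, the training rule receives $\rho n$, and the \emph{price} is the
smallest $\rho$ that brings their risks within a fixed factor on every problem
with signal-to-noise ratio at most $\kappa$. This ratio does not grow as a
feature becomes rarer. \Cref{tab:prices} gives the prices. Each entry has
matching upper and lower bounds, without logarithmic gaps and without dependence
on dimension, prevalence, or sample size.

\begin{table}[ht]
  \centering
  \begin{tabular}{llcc}
    \toprule
    Features           & Normalization     & Aggregate risk & Subgroup risk  \\
    \midrule
    Arbitrary          & Features only     & $\kappa$       & $\kappa$       \\
    Arbitrary          & Features and rows & $\kappa^{1/4}$ & $\kappa^{1/2}$ \\
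    Independent binary & Either            & $\log\kappa$   & $\log\kappa$   \\
    \bottomrule
  \end{tabular}
  \caption{Orders of the worst-case sample inflation under optimal
    normalization (\cref{cor:prices}). The first two rows cover all subgroups.
    The last covers the subgroups in which a given feature is present.}
  \label{tab:prices}
\end{table}

Our main result, \cref{thm:upper,thm:lower}, is the middle row. It rests on an
exact solution of the tuning problem (\cref{prop:optimal}). The best rule
preconditions by its own error matrix and divides each update by the mean square
of that row's residual. The same run is optimal for all subgroups, and momentum
or averaging cannot improve it. Two preconditioned minibatch steps already
attain the square-root price.

The obstruction comes from rare features. When a rare level occurs twice, the
difference of the two responses cancels its unknown effect and gives clean
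evidence about the other coefficients. A linear recurrence cannot profit from
such coincidences, even with an arbitrarily large state. Our upper bounds show
that no distribution presents a greater obstacle, up to constants. The aggregate
price is smaller because the rare levels that create the obstacle also raise the
aggregate risk of the Bayes estimator.

Finally, we return to the independent binary model of \citet{larsson2026}, now
with any number of features. There, the best feature normalization is diagonal
and explicit. With logarithmic inflation, it is within a constant of the minimax
risk in every feature's subgroup (\cref{thm:binary,cor:minimax}).

\paragraph{Relation to prior work.}

\citet{zou2021} compare SGD with ridge regression through sample inflation.
\citet{su2024} ask whether preconditioning closes the gap. They show that it does
for aggregate risk, up to constants, under a fourth-moment condition and a
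signal-to-noise ratio of constant order. \citet{liu2025} obtain minimax bounds
under covariate shift, also treating these two quantities as constants.
\citet{wan2026} attain optimal power-law rates with preconditioning and momentum
under a similar moment condition. As \citet{larsson2026} points out, the
fourth-moment constant diverges for rare features. Our bounds avoid that constant
and find the exact order in the signal-to-noise ratio. Unlike
\citet{zou2021} and \citet{su2024}, we average over the signal, except in
\cref{cor:minimax}.

Our benchmark is the learning curve of Gaussian process regression.
\citet{opper1999} bound it below by replacing the sample covariance with its
mean, and \citet{trecate1999} bound it above with a one-step estimator. Together
these essentially give the upper bound in the first row of \cref{tab:prices},
which we include as a baseline. \citet{sollich2002} show that these bounds can be
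loose and develop approximations to the curve. One of our proofs uses a fixed
point that appears as an approximation in \citet{malzahn2002}. Expected inverse
sample covariances also govern minimax risks under random
design \citep{mourtada2022,pathak2024}.

The optimal update is a matrix version of normalized least mean
squares \citep{nagumo1967}. Its error follows an averaged Riccati recursion, as
in filtering with precomputed gains \citep{sinopoli2004,costa2005}, and its
optimality follows from the usual orthogonality principle. Our contribution is
the sharp comparison of this recursion with the Bayes risk. The lower bound on
the Bayes risk borrows the use of trial fields from the theory of
composites \citep{hashin1962,beran1965}. The hard example is an
incidental-parameter design in the sense of \citet{neyman1948}.

\section{Normalization, training rules, and subgroup risk}
\label{sec:setting}

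Let $x\in\mathbb R^d$ have $\E\|x\|^4<\infty$ and $H=\E(xx^\top)\succ0$. We
measure responses in units of the noise standard deviation, so that
\[
  y=x^\top\beta^*+\varepsilon,\qquad \E(\varepsilon\mid x)=0,\qquad
  \E(\varepsilon^2\mid x)=1 .
\]
The pairs $(x_t,\varepsilon_t)$ are independent copies of $(x,\varepsilon)$. The
signal $\beta^*$ is independent of them and has second moment
$\Sigma=\E(\beta^*\beta^{*\top})\succ0$. For example, fixed nonzero magnitudes
with independent random signs give a diagonal $\Sigma$.

A problem has \emph{signal-to-noise ratio at most} $\kappa$ if
\begin{equation}
  \E\bigl[(1+x^\top\Sigma x)\,xx^\top\bigr]\preceq\kappa H. \label{eq:snr}
\end{equation}
This holds whenever $\E(y^2\mid x)=1+x^\top\Sigma x\leq\kappa$ almost surely,
regardless of the prevalences. It also follows from the fourth-moment condition
of \citet{su2024} with constant $\alpha$, on taking
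$\kappa=1+(1+\alpha)\tr(\Sigma H)$.

\paragraph{Training rules.}

A \emph{linear recurrence} with observation cap $M$ has the form
\begin{equation}
  \xi_0=0,\qquad \xi_{t+1}=\Phi_t(x_t)\xi_t+g_t(x_t)y_t,\qquad
  \widehat\beta=O\xi_M. \label{eq:recurrence}
\end{equation}
The state may have any finite dimension. The matrix $O$ and the measurable maps
$\Phi_t,g_t$ are deterministic and may depend on $M$, $\Sigma$, and the law of
$x$. We require only that $\|\Phi_t(x)\|$ and $\|g_t(x)\|(1+\|x\|)$ be square
integrable.

We call \eqref{eq:recurrence} a \emph{feature recurrence} if each $g_t$ is linear
in $x$. Linear rescaling of the features turns SGD into
$\beta_{t+1}=\beta_t+D_tx_t(y_t-x_t^\top\beta_t)$ for a matrix $D_t$, which is a
feature recurrence. Enlarging the state adds momentum, minibatches, and
averaging. Weight decay and deterministic stopping are also included. General
linear recurrences further allow \emph{row normalization}, in which an update is
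weighted by a function of the current $x_t$.

\paragraph{Prediction within a subgroup.}

A subgroup is a set $A\subseteq\mathbb R^d$ of positive probability. With
$H_A=\E(xx^\top\mid x\in A)$, the excess risk of $\widehat\beta$ in $A$ is
\[
  R_A(\widehat\beta)=\tfrac12\tr\bigl(H_A\,
  \E[(\widehat\beta-\beta^*)(\widehat\beta-\beta^*)^\top]\bigr).
\]
We call the inner expectation the \emph{error matrix}. Omitting $A$ denotes
aggregate risk, for which $H_A=H$. The oracle risks $R_A^\feat(M)$ and
$R_A^\row(M)$ are the infima of $R_A$ over feature recurrences and over all
linear recurrences. Preprocessing estimated from an independent unlabeled sample
cannot beat these oracles, since we can condition on that sample.

\paragraph{The statistical benchmark.}

For a design matrix $X$ with $n$ rows, put
\[
  G=(\Sigma^{-1}+X^\top X)^{-1},\qquad B_n=\E G,\qquad
  R_A^\bayes(n)=\tfrac12\tr(H_AB_n).
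\]
Ridge regression with penalty matrix $\Sigma^{-1}$ has error matrix $B_n$. When
the signal and noise are centered Gaussian, it is the posterior mean, and no
estimator has lower risk in any subgroup.

\section{Oracle risks and the price of normalization}

We first solve both oracle problems exactly. We then compare the solutions with
the benchmark.

\subsection{One rule for every subgroup}

For $P\succ0$, define the second moment of the normalized rows,
\[
  W(P)=\E\left[\frac{xx^\top}{1+x^\top Px}\right].
\]
Starting from $P_0=V_0=\Sigma$, let
$\Gamma_t=\E[(1+x^\top V_tx)xx^\top]$ and
\begin{equation}
  P_{t+1}=P_t-P_tW(P_t)P_t,\qquad
  V_{t+1}=V_t-V_tH\Gamma_t^{-1}HV_t. \label{eq:riccati}
\end{equation}
Both sequences are deterministic.

\begin{proposition}[Optimal normalization]
  \label{prop:optimal}
  Run $\beta_{t+1}=\beta_t+k_t(x_t)(y_t-x_t^\top\beta_t)$ from zero, with
  \[
    k_t^\row(x)=\frac{P_tx}{1+x^\top P_tx}\qquad\text{or}\qquad
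    k_t^\feat(x)=V_tH\Gamma_t^{-1}x .
  \]
  The error matrices are $P_t$ and $V_t$, respectively, and $V_t\succeq
  P_t\succ0$. Every linear recurrence with cap $M$ has error matrix at least
  $P_M$, and every feature recurrence has error matrix at least $V_M$. Hence
  $R_A^\row(M)=\tr(H_AP_M)/2$ and $R_A^\feat(M)=\tr(H_AV_M)/2$ for every $A$.
\end{proposition}

Neither rule depends on the subgroup. Optimal normalization therefore involves no
compromise between rare-subgroup risk and aggregate risk.

\subsection{Square-root and fourth-root laws}

\begin{theorem}[Guarantees for every distribution]
  \label{thm:upper}
  There is a universal constant $C$ with the following property. Suppose
  \eqref{eq:snr} holds, $2\leq n\leq M$, and $\rho=M/n$.
  \begin{enumerate}
    \item For every subgroup,
          $R_A^\feat(M)\leq\max\{1,\kappa/\rho\}\,R_A^\bayes(n)$.
    \item We have $P_M\preceq\max\{1,14\kappa/\rho^2\}\,B_n$. Thus, for every
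          subgroup,
          \[
            R_A^\row(M)\leq\max\{1,14\kappa/\rho^2\}\,R_A^\bayes(n).
          \]
    \item If $\rho\geq C\log^3(2\kappa)$, then the aggregate risks satisfy
          \[
            R^\row(M)\leq(1+C\kappa/\rho^4)\,R^\bayes(n).
          \]
  \end{enumerate}
\end{theorem}

Once $M\geq\sqrt{14\kappa}\,n$, the second statement loses no factor in risk.
Because it is a matrix inequality, it also covers every covariate shift with
finite second moments. The next theorem shows that all three thresholds are
needed.

\begin{theorem}[Matching lower bounds]
  \label{thm:lower}
  Let $\kappa\geq6$, $2\leq n\leq M$, $M\geq\kappa$, and $\rho=M/n$. For each of
  the following statements, there is a problem with Gaussian signal and noise and
  with $\E(y^2\mid x)\leq\kappa$ for which it holds.
  \begin{enumerate}
    \item $R^\feat(M)\geq\frac1{16}(\kappa/\rho)\,R^\bayes(n)$.
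    \item $R_A^\row(M)\geq\frac1{1400}(\kappa/\rho^2)\,R_A^\bayes(n)>0$ for some
          subgroup $A$.
    \item $R^\row(M)\geq\frac1{732}(\kappa/\rho^4)^{1/3}\,R^\bayes(n)$, provided
          $\rho\leq\kappa^{1/4}$.
  \end{enumerate}
\end{theorem}

\paragraph{Where the exponents come from.}

Consider $L$ rare levels, each with prevalence of order $1/M$ and an effect of
variance $\lambda$. All levels share one balanced feature. A linear recurrence
treats the level effects as noise and collects information of order $L/\lambda$
about the shared coefficient. The Bayes estimator has only $M/\rho$ observations,
but these contain of order $L/\rho^2$ matched pairs, each carrying information of
order one. It gains a large advantage when $L$ and $\lambda$ both greatly exceed
$\rho^2$. Taking $\lambda$ of order $\kappa$ gives the square root.

The same levels add a term of order $L\lambda/M\gg\rho^4/M$ to the aggregate
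Bayes risk. The shared coefficient can add at most order $\kappa/M$ to the
aggregate risk of the optimal recurrence. The advantage is therefore visible on
average only when $\kappa\gg\rho^4$.

\paragraph{Two steps suffice.}

The square-root guarantee does not require the full recursion. Put
$h=\lfloor M/2\rfloor$ and
\begin{equation}
  \begin{aligned}
    \Omega_1 & =(\Sigma^{-1}+hH/\kappa)^{-1},
    & \widehat\beta_1 & =\frac{\Omega_1}{\kappa}\sum_{t<h}x_ty_t, \\
    \Omega_2 & =\{\Omega_1^{-1}+(M-h)W(\Omega_1)\}^{-1},\quad
    & \widehat\beta_2 & =\widehat\beta_1+\Omega_2\sum_{h\leq t<M}
      \frac{x_t(y_t-x_t^\top\widehat\beta_1)}{1+x_t^\top\Omega_1x_t}.
  \end{aligned} \label{eq:two-steps}
\end{equation}
We prove the second part of \cref{thm:upper} for $\widehat\beta_2$ itself.

\paragraph{Proof outline.}

The main task is to bound the Bayes risk from below without concentration
assumptions. We use the variational formula for a matrix inverse with a random
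trial vector that makes one correction for each observation. This gives, for
every distribution,
\begin{equation}
  B_n^{-1}\preceq\Sigma^{-1}+(n+1)W(S),\qquad
  S=\{\Sigma^{-1}+(n+1)H\}^{-1}. \label{eq:bayes-bound}
\end{equation}
The right side has the same form as $\Omega_2^{-1}$. Each step in
\eqref{eq:two-steps} gains a factor of order $\rho$, which gives
$\kappa/\rho^2$.

For aggregate risk, we add noise to the rows that remain hard to predict and
apply \eqref{eq:bayes-bound} to the noisier problem. A trace inequality shows
that the added noise affects few directions. We then charge its cost to the Bayes
risk of those same rows. Averaging the comparison over training time removes a
remaining logarithm. Appendices~\ref{sec:subgroup} and~\ref{sec:aggregate} give
the proofs.

\section{From arbitrary features to independent binary features}

Let $J_1,\ldots,J_d$ be independent Bernoulli variables with prevalences
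$0<q_j\leq1/2$. Put $x=(J_j-q_j)_{j\leq d}$, $b_j=q_j(1-q_j)$, and
$\Sigma=\diag(\lambda_1,\ldots,\lambda_d)$. The model of \citet{larsson2026} has
$d=2$ and $q_1=1/2$. Define feature scales $s_{j,t}$ by $v_{j,0}=\lambda_j$ and
\begin{equation}
  s_{j,t}^2=1-4b_j+\frac{1+\sum_kb_kv_{k,t}}{v_{j,t}},\qquad
  v_{j,t+1}=v_{j,t}\left(1-\frac{b_j}{s_{j,t}^2}\right). \label{eq:scales}
\end{equation}

\begin{theorem}[Independent binary features]
  \label{thm:binary}
  In this model, the optimal feature recurrence is SGD with
  $D_t=\diag(s_{j,t}^{-2})$, and $V_t=\diag(v_{j,t})$.
  \begin{enumerate}
    \item Suppose \eqref{eq:snr} holds, $n\geq\kappa$, $0<\delta\leq1/6$, and
          $M\geq\lceil6/\delta^2\rceil(1+\lceil\log_2\kappa\rceil)n$. Then
          $R_A^\feat(M)\leq(1+7\delta)R_A^\bayes(n)$ for the whole population
          and for every subgroup $A=\{J_j=1\}$.
    \item For every $\kappa>1$ and integer $\rho\geq1$, there are such a model
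          satisfying \eqref{eq:snr} and an $n\geq\kappa$ with
          $R_A^\row(\rho n)\geq\frac12(\kappa-1)e^{-4\rho}R_A^\bayes(n)$ for all
          these sets $A$.
  \end{enumerate}
\end{theorem}

The guarantee extends from averaged signals to fixed ones.

\begin{corollary}[Minimax risk]
  \label{cor:minimax}
  Assume the conditions of part 1 of \cref{thm:binary} and Gaussian noise. For
  each set $A$ listed there, the largest risk of the rule \eqref{eq:scales} over
  the box $\{\beta^*:(\beta_j^*)^2\leq\lambda_j\text{ for all }j\}$ is at most
  $(1+7\delta)\pi^2$ times the minimax risk over that box with $n$ observations.
\end{corollary}

We can now collect the results. Fix any $\eta>0$. For a class of problems and a
type of risk, define the \emph{price} as the smallest integer $\rho\geq1$ for
which the oracle risk at cap $\rho n$ is at most $1+\eta$ times the Bayes risk at
$n$. We require this for every $n\geq\kappa$, every problem in the class that
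satisfies \eqref{eq:snr}, and every subgroup under consideration.

\begin{corollary}[The price of normalization]
  \label{cor:prices}
  For $\kappa\geq6$, the prices have the orders in \cref{tab:prices}, with
  constants that depend only on $\eta$.
\end{corollary}

\begin{proof}
  The upper bounds follow from \cref{thm:upper,thm:binary}, since
  $\log^3(2\kappa)=O(\kappa^{1/4})$ and $R_A^\row\leq R_A^\feat$. Each risk ratio
  in \cref{thm:lower} and in part 2 of \cref{thm:binary} exceeds $1+\eta$ when
  $\rho$ is below a small multiple of the stated order. The whole population is
  itself a subgroup, which gives the second entry of the first row.
\end{proof}

\section{Discussion}

Feature scaling and row normalization serve different purposes. Scaling sets the
relative speeds at which coefficients are learned. Row normalization stops a few
poorly predicted observations from limiting the step taken on all the others. For
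independent binary features, scaling alone comes within a logarithm of the best
possible sample size. In general, adding row normalization lowers the price from
$\kappa$ to $\kappa^{1/2}$ for subgroups and to $\kappa^{1/4}$ on average.

The gap between the last two exponents has a practical meaning. At inflations
well above $\kappa^{1/4}$ and well below $\kappa^{1/2}$, the optimal rule nearly
matches the aggregate Bayes risk on every problem. Its risk in a rare subgroup
can still be larger by a factor of order $\kappa/\rho^2$. Tuning for that
subgroup cannot help, because the rule is already optimal there.

The lower bounds do not arise from limited memory or from making a single pass.
In the hard example, storing two responses per level suffices to form the matched
differences. The restriction is that, in a linear recurrence, the weight of a
response cannot depend on earlier observations. Adaptive optimizers, observation
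reuse, and data-dependent stopping fall outside this class, and their prices
remain open.

The upper bounds use the feature law and $\Sigma$, so they describe what
normalization can attain and leave out the cost of estimating it. For aggregate
risk, we locate the threshold but do not determine the worst risk ratio below it.
For independent features, we do not treat subgroups defined by several features.

\clearpage
\appendix

\section*{Supplementary Materials}

Appendix~\ref{sec:optimal} proves \cref{prop:optimal}.
Appendices~\ref{sec:subgroup} and~\ref{sec:aggregate} prove \cref{thm:upper}, and
Appendix~\ref{sec:lower} proves \cref{thm:lower}. Appendix~\ref{sec:binary}
treats independent binary features. Throughout, $N=n+1$ and $\bar B=\tr(HB_n)$.

\section{Proof of the oracle characterization}
\label{sec:optimal}

The Sherman--Morrison formula gives
\begin{equation}
  \E(P^{-1}+xx^\top)^{-1}=P-PW(P)P, \label{eq:sherman}
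\end{equation}
so $P_t\succ0$ for all $t$.

Take either rule in \cref{prop:optimal}, and write $e_t=\beta^*-\beta_t$. The
rule belongs to its own class: $k_t^\row(x)(1+\|x\|)$ is bounded, and
$\E\|x\|^4<\infty$ covers $k_t^\feat$. Let $\Pi_t$ denote $P_t$ or $V_t$, as
appropriate. We show by induction that $\E(e_te_t^\top)=\Pi_t$ and that
\begin{equation}
  \E(e_t\xi_t^\top)=0\quad\text{for every recurrence in the class.}
  \label{eq:orthogonal}
\end{equation}
All states are square integrable, and both claims hold at $t=0$.

Suppose they hold at $t$. Taking $\xi_t=\beta_t$ in \eqref{eq:orthogonal} gives
$\E(e_t\beta^{*\top})=\Pi_t$. Drop the time index from $x_t$, $\varepsilon_t$,
and the maps evaluated at $x_t$. Then
\[
  e_{t+1}=(I-kx^\top)e_t-k\varepsilon,\qquad
  \xi_{t+1}=\Phi\xi_t+g(x^\top\beta^*+\varepsilon).
\]
The pair $(x,\varepsilon)$ is independent of $(e_t,\xi_t,\beta^*)$, so
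\[
  \E(e_{t+1}\xi_{t+1}^\top\mid x)
  =(I-kx^\top)\E(e_t\xi_t^\top)\Phi^\top
  +\{\Pi_tx-k(1+x^\top\Pi_tx)\}g^\top .
\]
The first term is zero. For the row rule, the expression in braces vanishes at
every $x$. For the feature rule, $g$ is linear in $x$ and
\[
  \E\bigl[\{V_tx-k(1+x^\top V_tx)\}x^\top\bigr]
  =V_tH-V_tH\Gamma_t^{-1}\Gamma_t=0 .
\]
This proves \eqref{eq:orthogonal} at $t+1$. Consequently,
\[
  \E(e_{t+1}e_{t+1}^\top)=\E(e_{t+1}\beta^{*\top})=\Pi_t-\E(kx^\top)\Pi_t,
\]
which is \eqref{eq:riccati}. The induction is complete.

For any output $\widehat\beta=O\xi_M$ in the class, $e_M$ is orthogonal to
$\beta_M-\widehat\beta$. The error matrix of $\widehat\beta$ is therefore
$\Pi_M+\E[(\beta_M-\widehat\beta)(\beta_M-\widehat\beta)^\top]\succeq\Pi_M$.
Feature recurrences are linear recurrences, so $V_t\succeq P_t$. \qed

\section{Proof of the subgroup guarantees}
\label{sec:subgroup}

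\subsection{Properties of normalized rows}

For $P,P'\succ0$ and $0<\theta\leq1$, we have
\begin{gather}
  W(P)\preceq H,\qquad W(P)\preceq P^{-1}, \label{eq:w-upper}\\
  P'\preceq P/\theta\ \Longrightarrow\ W(P')\succeq\theta W(P),
  \label{eq:w-order}\\
  P\preceq\Sigma\ \Longrightarrow\ W(P)\succeq H/\kappa. \label{eq:w-lower}
\end{gather}
The first two lines hold pointwise in $x$, using
$xx^\top\preceq(x^\top Px)P^{-1}$. For the third, Cauchy--Schwarz and
\eqref{eq:snr} give
\[
  (v^\top Hv)^2\leq v^\top W(P)v\;\E[(1+x^\top Px)(x^\top v)^2]
  \leq\kappa\,v^\top W(P)v\;v^\top Hv .
\]

\subsection{A lower bound on the Bayes error matrix}

For any vectors $c$ and $U$, completing the square gives
\begin{equation}
  c^\top Gc\geq2c^\top U-U^\top G^{-1}U. \label{eq:variational}
\end{equation}
Optimizing over deterministic $U$ after taking expectations gives the bound of
\citet{opper1999},
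\begin{equation}
  B_n\succeq(\Sigma^{-1}+nH)^{-1}. \label{eq:jensen}
\end{equation}
We now let $U$ depend on the observations.

\begin{lemma}[One correction per observation]
  \label{lem:trial}
  Inequality \eqref{eq:bayes-bound} holds for every $n\geq1$, every
  $\Sigma\succ0$, and every feature law with finite second moments.
\end{lemma}

\begin{proof}
  Fix $v\in\mathbb R^d$, and put
  \[
    Z=\E(S^{-1}+xx^\top)^{-1},\qquad w(x)=(S^{-1}+xx^\top)^{-1}Z^{-1}v .
  \]
  Then $w$ is bounded, $\E w=v$, and
  $\E[w^\top(S^{-1}+xx^\top)w]=v^\top Z^{-1}v$. Let $\Delta=w-v$, and define
  \[
    U=v+\sum_{i=1}^n\Delta(x_i),
  \]
  where $x_1,\ldots,x_n$ are the rows of $X$. The corrections are independent and
  centered, and $U=w(x_i)+\sum_{j\neq i}\Delta(x_j)$ for each $i$. Hence $\E U=v$
  and
  \begin{align*}
    \E(U^\top\Sigma^{-1}U) & =v^\top\Sigma^{-1}v+n\E(\Delta^\top\Sigma^{-1}\Delta), \\
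    \E(x_i^\top U)^2       & =\E(x^\top w)^2+(n-1)\E(\Delta^\top H\Delta).
  \end{align*}
  Add these over $i$ and use $\Sigma^{-1}+(n-1)H\preceq S^{-1}$ to obtain
  \begin{align*}
    \E(U^\top G^{-1}U)
     & \leq v^\top\Sigma^{-1}v+n\E\{\Delta^\top S^{-1}\Delta+(x^\top w)^2\} \\
     & =v^\top\Sigma^{-1}v+n\,v^\top(Z^{-1}-S^{-1})v .
  \end{align*}
  Let $Y=S^{1/2}W(S)S^{1/2}$. Since $W(S)\preceq H\preceq S^{-1}/N$, we have
  $Y\preceq I/N$. By \eqref{eq:sherman}, $Z=S^{1/2}(I-Y)S^{1/2}$, and so
  \[
    Z^{-1}-S^{-1}=S^{-1/2}Y(I-Y)^{-1}S^{-1/2}\preceq\frac NnW(S).
  \]
  Thus $\E(U^\top G^{-1}U)\leq v^\top\Lambda v$ for $\Lambda=\Sigma^{-1}+NW(S)$.
  Taking $c=\Lambda v$ and expectations in \eqref{eq:variational} gives
  $c^\top B_nc\geq v^\top\Lambda v=c^\top\Lambda^{-1}c$. Every $c$ has this form.
\end{proof}

\subsection{One and two minibatch steps}

\begin{lemma}[A weighted minibatch step]
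  \label{lem:batch}
  Let $\widehat\beta$ have error matrix at most $\Omega\succ0$. Let $w(x)\geq0$
  be a bounded weight, put $H_w=\E(wxx^\top)$, and suppose
  $\E[w^2(1+x^\top\Omega x)xx^\top]\preceq H_w$. Given $m$ fresh observations,
  set $\Omega'=(\Omega^{-1}+mH_w)^{-1}$. Then
  \[
    \widehat\beta+\Omega'\sum_{i=1}^mw(x_i)x_i(y_i-x_i^\top\widehat\beta)
  \]
  has error matrix at most $\Omega'$.
\end{lemma}

\begin{proof}
  Put $e=\beta^*-\widehat\beta$ and
  $\zeta_i=w(x_i)x_i(x_i^\top e+\varepsilon_i)-H_we$. The new error is
  $\Omega'(\Omega^{-1}e-\sum_i\zeta_i)$. Given $e$, the $\zeta_i$ are independent
  and centered. Centering reduces second moments, so
  $\E(\zeta_i\zeta_i^\top)\preceq H_w$. The new error matrix is therefore at most
  $\Omega'(\Omega^{-1}+mH_w)\Omega'=\Omega'$.
\end{proof}

\paragraph{Part 1 of \cref{thm:upper}.}

By \eqref{eq:snr}, the lemma applies with $\widehat\beta=0$, $\Omega=\Sigma$, and
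$w=1/\kappa$. This step is a feature recurrence. Taking $m=M$ and using
\eqref{eq:jensen} gives
\[
  V_M\preceq(\Sigma^{-1}+MH/\kappa)^{-1}\preceq\max\{1,\kappa/\rho\}B_n .
\]

\paragraph{Part 2 of \cref{thm:upper}.}

The same step with $m=h$ shows that $\widehat\beta_1$ in \eqref{eq:two-steps} has
error matrix at most $\Omega_1$. A second application, with
$w=1/(1+x^\top\Omega_1x)$, bounds the error matrix of $\widehat\beta_2$ by
$\Omega_2$. This estimator is a linear recurrence whose state holds
$\widehat\beta_1$ and a running sum, so $P_M\preceq\Omega_2$.

Let $\theta=\min\{1,h/(\kappa N)\}$. Then $\Omega_1\preceq S/\theta$, so
\eqref{eq:w-order} and \cref{lem:trial} give
\[
  \Omega_2^{-1}\succeq\Sigma^{-1}+(M-h)\theta W(S)
  \succeq\min\left\{1,\frac{(M-h)\theta}N\right\}B_n^{-1}.
\]
Since $h\geq M/3$, $M-h\geq M/2$, and $N\leq3n/2$, the scalar factor is at least
$\min\{1,\rho/3,2\rho^2/(27\kappa)\}$. The middle term is at least the first when
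$\rho\geq3$ and at least the last when $\rho\leq3$. Hence
$\Omega_2\preceq\max\{1,14\kappa/\rho^2\}B_n$. \qed

\section{Proof of the aggregate guarantee}
\label{sec:aggregate}

The proof has three steps. We first bound the effect of adding noise to selected
rows. We apply that bound at a fixed point to show that rows with large
prediction error are scarce. We then apply it again along the training path.

\subsection{Adding noise to selected rows}

\begin{lemma}[Cost of added noise]
  \label{lem:noise}
  Let $0\prec P\preceq\Sigma$, let $\nu:\mathbb R^d\to[1,\infty)$ be measurable,
  and suppose $\gamma\geq1$ satisfies $N\E[xx^\top/\nu(x)]\preceq(\gamma-1)P^{-1}$.
  If $0\preceq T\preceq\tau P^{-1}$, then
  \[
    \tr\bigl[T\{P^{-1}+\gamma NW(P)\}^{-1}\bigr]
    \leq\tr(TB_n)+\tau\gamma N\,\E\frac{\nu(x)-1}{1+x^\top Px}.
  \]
\end{lemma}

\begin{proof}
  Write $\nu_i=\nu(x_i)$ and $H_\nu=\E[xx^\top/\nu(x)]$. Define
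  \[
    G_0=\Bigl(P^{-1}+\sum_{i=1}^nx_ix_i^\top\Bigr)^{-1},\qquad
    G_1=\Bigl(P^{-1}+\sum_{i=1}^nx_ix_i^\top/\nu_i\Bigr)^{-1}.
  \]
  Then $G_0\preceq G$ and $G_0\preceq G_1$, so
  \begin{equation}
    \tr(T\E G_1)\leq\tr(TB_n)+\tau\E\tr\{P^{-1}(G_1-G_0)\}. \label{eq:split}
  \end{equation}
  By assumption, $S_\nu=(P^{-1}+NH_\nu)^{-1}\succeq P/\gamma$, and therefore
  \begin{equation}
    \frac1{\nu(x)+x^\top S_\nu x}\leq\frac\gamma{1+x^\top Px}.
    \label{eq:denominator}
  \end{equation}
  Apply \cref{lem:trial} to the features $x/\sqrt{\nu(x)}$, with $P$ in place of
  $\Sigma$. By \eqref{eq:denominator},
  $\E G_1\succeq\{P^{-1}+\gamma NW(P)\}^{-1}$.

  It remains to bound the last term in \eqref{eq:split}. Put $K_0=I+XPX^\top$ and
  $K_1=\diag(\nu_i)+XPX^\top$. The Woodbury formula gives
  $G_j=P-PX^\top K_j^{-1}XP$ for $j=0,1$. Since $K_0^{-1}\succeq K_1^{-1}$ and
  $XPX^\top\preceq K_0$,
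  \begin{align*}
    \tr\{P^{-1}(G_1-G_0)\}
     & =\tr\{(K_0^{-1}-K_1^{-1})XPX^\top\}                              \\
     & \leq\tr\{K_1^{-1}(K_1-K_0)\}=\sum_{i=1}^n(\nu_i-1)(K_1^{-1})_{ii}.
  \end{align*}
  Let $\Lambda_i=P^{-1}+\sum_{j\neq i}x_jx_j^\top/\nu_j$. A Schur complement
  gives
  \[
    (K_1^{-1})_{ii}=\frac1{\nu_i+x_i^\top\Lambda_i^{-1}x_i}
    =\min_{z\in\mathbb R^d}
    \left\{\frac{(1-x_i^\top z)^2}{\nu_i}+z^\top\Lambda_iz\right\}.
  \]
  This is a concave, nondecreasing function of $\Lambda_i$. The matrix
  $\Lambda_i$ is independent of $x_i$ and has mean at most $S_\nu^{-1}$. Jensen's
  inequality and \eqref{eq:denominator} yield
  $\E\{(K_1^{-1})_{ii}\mid x_i\}\leq\gamma/(1+x_i^\top Px_i)$. Summing over $i$
  completes the proof.
\end{proof}

\subsection{Large prediction errors at a fixed point}

For an integer $r\geq5$, choose $F\succ0$ such that
\begin{equation}
  F^{-1}=\Sigma^{-1}+rNW(F),\qquad\text{and put }u=u(x)=x^\top Fx.
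  \label{eq:fixed}
\end{equation}
Such an $F$ exists. The map $P\mapsto\{\Sigma^{-1}+rNW(P)\}^{-1}$ is continuous
and preserves order. Its iterates from $\Sigma$ decrease and stay above
$(\Sigma^{-1}+rNH)^{-1}$, so they converge to a fixed point.

\begin{lemma}[Truncated risk]
  \label{lem:truncated}
  With $u_0=r^4/48$, we have $\E\min\{u,u_0\}\leq6\bar B$ and
  $\E u\leq\kappa\bar B$.
\end{lemma}

\begin{proof}
  We apply \cref{lem:noise} with
  \[
    P=F,\qquad \nu=\max\{1,(1+u)/r^2\},\qquad
    T=\E\bigl[\min\{1,u_0/u\}\,xx^\top\bigr],
  \]
  where the minimum is one at $u=0$. Since
  $N\E(xx^\top/\nu)\preceq r^2NW(F)\preceq rF^{-1}$, we may take $\gamma=2r$.
  Then $F^{-1}+\gamma NW(F)\preceq3F^{-1}$. Also
  \[
    \min\{1,u_0/u\}\leq\frac{1+u_0}{1+u}\leq\frac{2u_0}{1+u},
  \]
  so $T\preceq2u_0W(F)$ and we may take $\tau=2u_0/(rN)$.

  Put $\mu=\tr(TF)=\E\min\{u,u_0\}$. Since $T\preceq H$, the lemma gives
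  \[
    \frac\mu3\leq\bar B+4u_0\E\frac{\nu-1}{1+u}
    \leq\bar B+\frac{4u_0}{r^2}\Pr(1+u>r^2).
  \]
  On the last event, $\min\{u,u_0\}\geq r^2/2$, because $r\geq5$. Its probability
  is therefore at most $2\mu/r^2$. Thus
  $\mu/3\leq\bar B+8u_0\mu/r^4=\bar B+\mu/6$, which is the first claim.

  For the second, \eqref{eq:w-lower} and \eqref{eq:jensen} give
  $F\preceq(\Sigma^{-1}+nH/\kappa)^{-1}\preceq\kappa B_n$.
\end{proof}

\subsection{Reaching the fixed point}

Define a comparison sequence and its accumulated row weights by
\[
  Q_0=\Sigma,\qquad Q_{t+1}^{-1}=Q_t^{-1}+W(Q_t),\qquad
  \omega_t(x)=\sum_{i<t}\frac1{1+x^\top Q_ix}.
\]
The inequality $(I-Y)^{-1}\succeq I+Y$ for $0\preceq Y\prec I$ and
\eqref{eq:riccati} give $P_{t+1}^{-1}\succeq P_t^{-1}+W(P_t)$. Induction with
\eqref{eq:w-order} then gives $P_t\preceq Q_t$.

The matrices $Q_t$ decrease, so the matrices $W(Q_t)$ increase. By the definition
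and \eqref{eq:w-lower},
\begin{equation}
  Q_t^{-1}=\Sigma^{-1}+\E(\omega_txx^\top)\succeq\Sigma^{-1}+tH/\kappa.
  \label{eq:q-precision}
\end{equation}
By \eqref{eq:w-upper}, $Q_t\succeq Q_{t-1}/2$. Hence, for $t\geq1$,
\begin{equation}
  \omega_{t+1}-\omega_t\leq\frac2{1+x^\top Q_{t-1}x}\leq2\omega_t.
  \label{eq:growth}
\end{equation}

\begin{lemma}[Doubling]
  \label{lem:doubling}
  Let $\ell=1+\lceil\log_2\kappa\rceil$. Then $Q_t\preceq F$ for all
  $t\geq\ell rN$.
\end{lemma}

\begin{proof}
  Consider the statement $Q_t^{-1}\succeq\Sigma^{-1}+\theta rNW(F)$. By
  \eqref{eq:q-precision} and \eqref{eq:w-upper}, it holds at $t=rN$ with
  $\theta=1/\kappa$. If it holds at $t$ with $\theta\leq1$, then
  $Q_i\preceq F/\theta$ and $W(Q_i)\succeq\theta W(F)$ for all $i\geq t$. It thus
  holds at $t+rN$ with $2\theta$. We reach $\theta\geq1$ by time $\ell rN$.
\end{proof}

\subsection{Averaging over training time}

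We now prove part 3 of \cref{thm:upper}. Put
\[
  h=\lfloor M/5\rfloor,\qquad s=h/N,\qquad r=\lfloor s/\ell\rfloor .
\]
For a large enough universal $C$, the hypothesis gives $\rho\geq300\ell^{5/2}$.
Then $h\geq M/10$ and $s\geq\rho/15\geq20\ell^{5/2}$. It follows that $r\geq20$,
$\ell rN\leq h$, and
\begin{equation}
  u_0=\frac{r^4}{48}\geq\frac{s^4}{768\,\ell^4}\geq\frac{s^2\log\kappa}2.
  \label{eq:u0}
\end{equation}
Take $F$ and $u$ from \eqref{eq:fixed} with this $r$. By \cref{lem:doubling},
$Q_t\preceq F$ for $t\geq h$, so $\omega_{2h}\geq h/(1+u)$.

Let $c=N/s=h/s^2$. For each $t$ with $2h\leq t<3h$, apply \cref{lem:noise} with
\[
  P=Q_t,\qquad \nu=\max\{1,c/\omega_t\},\qquad T=H .
\]
By \eqref{eq:q-precision},
$N\E(xx^\top/\nu)\preceq s\E(\omega_txx^\top)\preceq sQ_t^{-1}$, so we may take
$\gamma=2s$. The same equation allows $\tau=\kappa/(2h)$. Then $\gamma N=2h$,
$\tau\gamma N=\kappa$, and
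\[
  Q_t^{-1}+2hW(Q_t)\preceq Q_{t+2h}^{-1}\preceq Q_M^{-1}\preceq P_M^{-1}.
\]
Since $1/(1+x^\top Q_tx)=\omega_{t+1}-\omega_t$, the lemma gives
\begin{equation}
  \tr(HP_M)\leq\bar B+\kappa c\,
  \E\left[\frac{\omega_{t+1}-\omega_t}{\omega_t}\,\ind\{\omega_t<c\}\right].
  \label{eq:each-time}
\end{equation}

Fix $x$ and sum the expression in brackets over $2h\leq t<3h$. The times with
$\omega_t<c$ form an initial segment. This segment is empty unless $1+u>s^2$,
because $c/\omega_{2h}\leq(1+u)/s^2$. By \eqref{eq:growth} and the inequality
$z\leq2\log(1+z)$ on $[0,2]$, each term is at most
$2\log(\omega_{t+1}/\omega_t)$. The logarithms telescope, and the last
$\omega_{t+1}$ is at most $3c$. Averaging \eqref{eq:each-time} over the $h$ times
therefore gives
\begin{equation}
  \tr(HP_M)\leq\bar B+\frac{2\kappa}{s^2}\,
  \E\left[\log\frac{3(1+u)}{s^2}\,\ind\{1+u>s^2\}\right]. \label{eq:averaged}
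\end{equation}

On this event, $u\geq3$, so the logarithm is at most $\log(4u/s^2)$. We use
$\log z\leq z/2$. If $u\leq u_0$, the logarithm is at most $2u/s^2$. If $u>u_0$,
then \eqref{eq:u0} gives
\[
  \log\frac{4u}{s^2}=\log\kappa+\log\frac{4u}{\kappa s^2}
  \leq\frac2{s^2}\left(u_0+\frac u\kappa\right).
\]
By \cref{lem:truncated}, the expectation in \eqref{eq:averaged} is thus at most
\[
  \frac2{s^2}\left(\E\min\{u,u_0\}+\frac{\E u}\kappa\right)
  \leq\frac{14\bar B}{s^2}.
\]
We conclude that $\tr(HP_M)\leq(1+28\kappa/s^4)\bar B$. Since $s\geq\rho/15$,
this proves the claim. \qed

\section{Proof of the lower bounds}
\label{sec:lower}

\subsection{Feature normalization alone}

Take $d=1$, $\Sigma=1$, and $q=\kappa/(8M)\leq1/8$. Let $x=1$ with probability
$q$, let $x=\sqrt{\kappa-1}$ with probability $q/(\kappa-1)$, and let $x=0$
otherwise. Then $1+x^2\leq\kappa$, $H=2q$, and $\E x^4=q\kappa$. By
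\eqref{eq:riccati},
\[
  V_{t+1}=V_t-\frac{4q^2V_t^2}{2q+q\kappa V_t}
  \geq\left(1-\frac1{2M}\right)V_t,
\]
so $V_M\geq1/2$. The number $Y$ of observations with $x=1$ is binomial, and
\[
  B_n\leq\E\frac1{1+Y}\leq\frac1{nq}=\frac{8\rho}\kappa .
\]
This proves part 1 of \cref{thm:lower}.

\subsection{A categorical variable with rare levels}

Fix an integer $1\leq L\leq\kappa-2$ and an amplitude $1\leq a\leq\sqrt{\kappa-1}$.
Put $q=1/(6M)$, and let $f_0,\ldots,f_L$ be the standard basis of
$\mathbb R^{L+1}$. Each of the levels $0,\ldots,L$ has probability $q$. With an
independent uniform sign $z$, set
\[
  x=\begin{cases}
    azf_0    & \text{at level }0,                       \\
    zf_0+f_j & \text{at level }j\in\{1,\ldots,L\},      \\
    0        & \text{with the remaining probability.}
  \end{cases}
\]
Take $\Sigma=\diag(1,L,\ldots,L)$. Then $1+x^\top\Sigma x\leq\kappa$ and
$H=q\diag(a^2+L,1,\ldots,1)$.

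\paragraph{The optimal recurrence.}

If $P_t=\diag(c_t,p_t,\ldots,p_t)$, the row weights do not depend on $z$. Thus
$W(P_t)$ is diagonal, with
\[
  W_{00}=\frac{qa^2}{1+a^2c_t}+\frac{qL}{1+c_t+p_t},\qquad
  W_{jj}=\frac q{1+c_t+p_t}\quad(j\geq1),
\]
and $P_{t+1}$ has the same form. Since $W_{jj}\leq q/p_t$, we have
$p_{t+1}\geq(1-q)p_t$, so $p_t\geq L/2$ for $t\leq M$. Using $c_t\leq1$, we then
have $W_{00}\leq q/c_t+2q\leq3q/c_t$. Hence $c_{t+1}\geq(1-3q)c_t$ and
\begin{equation}
  (P_M)_{00}\geq\tfrac12. \label{eq:stuck}
\end{equation}

\paragraph{The Bayes estimator.}

Let $Y$ count the levels $j\geq1$ that appear with both signs among the $n$
observations. Each such pair adds $2f_0f_0^\top+2f_jf_j^\top$ to $X^\top X$, so
$G_{00}\leq1/(1+Y)$. The probability $p$ that a given level is counted satisfies
\[
  p\geq n(n-1)(q/2)^2(1-q)^{n-2}
  \geq\frac{n^2}2\cdot\frac1{144M^2}\cdot\frac56\geq\frac1{350\rho^2}.
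\]
Multinomial counts are negatively associated \citep{joagdev1983}. In particular,
for nonnegative nonincreasing functions of disjoint sets of counts, the mean of
the product is at most the product of the means. Thus $\E\theta^Y\leq(1-p+p\theta)^L$
for $0\leq\theta\leq1$. Integrating over $\theta$ gives
\begin{equation}
  (B_n)_{00}\leq\E\frac1{1+Y}\leq\frac1{Lp}\leq\frac{350\rho^2}L.
  \label{eq:pairs}
\end{equation}

\paragraph{Subgroup risk.}

Take $a=1$ and $L=\lfloor\kappa\rfloor-2\geq\kappa/2$, and let $A$ be level zero.
Then $H_A=f_0f_0^\top$. By \eqref{eq:stuck} and \eqref{eq:pairs}, the risk ratio
is at least $L/(700\rho^2)\geq\kappa/(1400\rho^2)$. This proves part 2.

\paragraph{Aggregate risk.}

Suppose $\rho\leq\kappa^{1/4}$. Take $a^2=\kappa-1\geq\kappa/2$ and
$L=\lceil(\kappa\rho^2)^{1/3}\rceil\leq\sqrt\kappa+1\leq\kappa-2$. Using
\eqref{eq:stuck}, \eqref{eq:pairs}, and $B_n\preceq\Sigma$, we obtain
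\[
  \tr(HP_M)\geq\frac{qa^2}2,\qquad
  \bar B\leq qa^2\,\frac{350\rho^2}L+2qL^2 .
\]
Since $(\kappa\rho^2)^{1/3}\leq L\leq2(\kappa\rho^2)^{1/3}$,
\[
  \frac{\bar B}{\tr(HP_M)}\leq\frac{700\rho^2}L+\frac{8L^2}\kappa
  \leq732\left(\frac{\rho^4}\kappa\right)^{1/3}.
\]
This proves part 3. \qed

\section{Proofs for independent binary features}
\label{sec:binary}

In this appendix, $x_j$ denotes a coordinate of $x$, and $B_{jj}=(B_n)_{jj}$.

\subsection{The optimal scales}

We have $H=\diag(b_j)$ and $\E x_j^4=b_j(1-3b_j)$. Suppose $V_t=\diag(v_{j,t})$,
and write $\bar v_t=\sum_kb_kv_{k,t}$. Independence and centering make $\Gamma_t$
diagonal, with
\[
  (\Gamma_t)_{jj}=b_j\{1+\bar v_t+(1-4b_j)v_{j,t}\}.
\]
\Cref{prop:optimal} now gives \eqref{eq:scales} by induction. The $v_{j,t}$
decrease in $t$, and
\begin{equation}
  \frac1{v_{j,t+1}}\geq\frac1{v_{j,t}}+\frac{b_j}{1+\bar v_t+(1-4b_j)v_{j,t}}.
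  \label{eq:diagonal-gain}
\end{equation}
By \eqref{eq:snr}, the last denominator is at most $\kappa$. At $t=0$, this also
gives $\lambda_j/4\leq(1-3b_j)\lambda_j\leq\kappa$.

For $A=\{J_j=1\}$, the matrix $H_A$ is diagonal, with $(1-q_j)^2$ in place of
$b_j$. Thus any error matrix $\Pi$ has
\begin{equation}
  \tr(H_A\Pi)=\tr(H\Pi)+(1-q_j)(1-2q_j)\Pi_{jj}. \label{eq:presence}
\end{equation}

\subsection{The logarithmic upper bound}

Let $\mathcal C=\{j:nq_j>\delta\}$. We use three lower bounds on the Bayes error.

First, if $j\notin\mathcal C$, the feature is absent from all $n$ observations
with probability at least $1-\delta$. On that event,
$G_{jj}\geq1/(G^{-1})_{jj}=\lambda_j/(1+\lambda_jnq_j^2)$, and
$\lambda_jnq_j^2\leq4\kappa\delta^2/n\leq4\delta^2$. Since $\delta\leq1/6$,
\begin{equation}
  \lambda_j\leq\frac{1+4\delta^2}{1-\delta}B_{jj}\leq(1+2\delta)B_{jj}
  \qquad(j\notin\mathcal C). \label{eq:unseen}
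\end{equation}
Second, \eqref{eq:jensen} gives, for every $\theta>0$,
\begin{equation}
  \min\{\lambda_j,\theta/(nb_j)\}\leq\frac{1+\theta}{1/\lambda_j+nb_j}
  \leq(1+\theta)B_{jj}. \label{eq:noise-floor}
\end{equation}
Third, we use a rank argument as in \citet{micchelli1981}. The matrix
$I-\Sigma^{-1/2}G\Sigma^{-1/2}$ lies between $0$ and $I$ and has rank at most
$n$. Hence $B_{jj}=\lambda_j(1-p_j)$ with $0\leq p_j\leq1$ and $\sum_jp_j\leq n$.
A minimum is at most a convex combination, so
\begin{equation}
  \sum_{j\in\mathcal C}\min\{b_j\lambda_j,\theta/n\}
  \leq\sum_{j\in\mathcal C}\{(1-p_j)b_j\lambda_j+p_j\theta/n\}
  \leq\sum_{j\in\mathcal C}b_jB_{jj}+\theta. \label{eq:rank}
\end{equation}

Say that training has reached \emph{level} $\theta$ if $v_{j,t}\leq\theta/(nb_j)$
for all $j\in\mathcal C$. From then on, \eqref{eq:unseen}, \eqref{eq:rank}, and
$nb_j\geq\delta/2$ give
\begin{equation}
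  \bar v_t\leq(1+2\delta)\bar B+\theta,\qquad
  v_{j,t}\leq2\theta/\delta\quad(j\in\mathcal C). \label{eq:level}
\end{equation}
Divide training into blocks of $\lceil6/\delta^2\rceil n$ steps. By
\eqref{eq:diagonal-gain}, the first block reaches level $\kappa\delta^2/6$. A
block that starts at level $\theta$ has denominators at most
$1+2\bar B+3\theta/\delta$ in \eqref{eq:diagonal-gain} for $j\in\mathcal C$. It
therefore reaches level $\delta^2(1+2\bar B)/6+\theta/2$. After
$\lceil\log_2\kappa\rceil$ further blocks, training has reached level
$\delta^2(1+2\bar B)/3+\delta^2/6$, and hence level $\delta^2(1+\bar B)$.

If $\bar B\leq1$, this level is at most $2\delta^2$. Then \eqref{eq:unseen} and
\eqref{eq:noise-floor} give $v_{j,M}\leq(1+2\delta)B_{jj}$ for all $j$. If
$\bar B>1$, the level is at most $2\delta^2\bar B$. Then \eqref{eq:unseen} and
\eqref{eq:level} give
\[
  \bar v_M\leq(1+3\delta)\bar B,\qquad
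  v_{j,M}\leq(1+2\delta)B_{jj}+4\delta\bar B\quad\text{for all }j .
\]
In both cases, \eqref{eq:presence} proves part 1 of \cref{thm:binary}.

\subsection{The logarithmic lower bound}

Take $q_j=1/2$ and $\lambda_j=4(\kappa-1)/d$ for all $j$, so that
$1+x^\top\Sigma x=\kappa$. By \eqref{eq:presence}, all the risks in question
equal the aggregate risk. Since $W(pI)=I/(4+pd)$, we have $P_t=p_tI$ with
$p_{t+1}\geq(1-1/d)p_t$. With $n=4d$ and $d\to\infty$,
\[
  \tr(HP_{\rho n})\geq(\kappa-1)(1-1/d)^{4\rho d}
  \longrightarrow(\kappa-1)e^{-4\rho}.
\]
For independent, identically distributed centered entries with variance $b$ and
finite fourth moment, \citet{bai1993} prove that the smallest eigenvalue of
$X^\top X/n$ tends to $b(1-\sqrt\phi)^2$ when $d/n\to\phi\in(0,1)$. Here the limit
is $1/16$. Since
\[
  \tr(HG)\leq\min\left\{\kappa,\frac d{4\lambda_{\min}(X^\top X)}\right\},
\]
bounded convergence gives $\limsup\bar B\leq1$. Any sufficiently large $d$ proves
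part 2. \qed

\subsection{Fixed signals and minimax risk}

For a fixed $\beta^*$, let $m_{j,t}=\E(\beta_{j,t}-\beta_j^*)^2$ under the rule
\eqref{eq:scales}. As in the moment calculation of \citet{larsson2026},
independence and centering remove the cross terms:
\[
  m_{j,t+1}=\E(1-x_j^2/s_{j,t}^2)^2\,m_{j,t}
  +\frac{b_j}{s_{j,t}^4}\Bigl(1+\sum_{k\neq j}b_km_{k,t}\Bigr).
\]
The coefficients are nonnegative, and the $v_{j,t}$ satisfy the same recursion
from $\lambda_j$. Thus $m_{j,t}\leq v_{j,t}$ throughout the box. Each $H_A$ is
diagonal, so the risk at every point of the box is at most
$R_A^\feat(M)\leq(1+7\delta)R_A^\bayes(n)$.

For the minimax lower bound, give the coordinates independent densities
proportional to $\cos^2\{\pi\beta_j/(2\sqrt{\lambda_j})\}$ on
$|\beta_j|\leq\sqrt{\lambda_j}$. This prior has Fisher information
$\pi^2\Sigma^{-1}$. The van Trees inequality \citep{gill1995} bounds any
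estimator's error matrix below by the inverse of the sum of the prior and
expected sample informations. Conditional on $X$, this bound is
\[
  (\pi^2\Sigma^{-1}+X^\top X)^{-1}\succeq G/\pi^2 .
\]
The minimax risk in $A$ is therefore at least $R_A^\bayes(n)/\pi^2$, which proves
\cref{cor:minimax}. \qed

\end{document}
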